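\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Complexity of a Nonconvex Newton Method\\ with Ill-Conditioned Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order methods reach a local minimizer of a nonconvex function at a cost that depends very little on the accuracy $\eps$, but heavily on the curvature $\xi$ of the saddle points. The best known bounds grow as $\xi^{-3}$. This paper gives a deterministic variant of the nonconvex Newton method of Paternain, Mokhtari and Ribeiro whose cost grows as $\xi^{-3/4}$. Let $L$ be the Lipschitz constant of the Hessian and $\Delta$ the initial gap, and suppose that a {\L}ojasiewicz inequality with constant $\xi$ holds wherever the gradient is smaller than $\delta$. This covers all $(\delta,\xi)$-strongly Morse functions and allows nonisolated critical points. With $R=\Delta L^{1/2}/\delta^{3/2}$ and $\kappa=L\delta/\xi^2$, the method needs $O(R+(R+R^{1/4})\kappa^{3/8}+\log\log(\xi^2/(L\eps)))$ iterations. A lower bound for all randomized algorithms shows that this is optimal up to an absolute constant.
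\end{abstract}

\section{Introduction}
For many nonconvex problems it is enough to find a local minimizer, and the main obstacle is the time spent near saddle points \cite{dauphin,ge}. Paternain, Mokhtari and Ribeiro \cite{pmr} addressed this with the nonconvex Newton (NCN) method. It replaces the Hessian eigenvalues by truncated absolute values and adds noise near saddles. Their main theorem gives a bound of $O(\log(1/p)+\log(1/\eps))$ iterations for reaching a local minimizer with probability $1-p$ when the critical points are nondegenerate. The hidden constant is quadratic in the initial gap $\Delta$ and polynomial in the condition number.

Better bounds are known. Let the Hessian be $L$-Lipschitz, and suppose that its eigenvalues have absolute value at least $\xi$ wherever the gradient norm is below $\delta$. Cubic regularization \cite{np} then needs
\begin{equation}\label{eq:old}
O\left(\frac{\Delta L^{1/2}}{\delta^{3/2}}+\frac{\Delta L^2}{\xi^3}+\log\log\frac{\xi^2}{L\eps}\right)
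\end{equation}
iterations. The middle term is the cost of the saddles. It arises because a step along curvature $-\xi$ is only guaranteed to gain about $\xi^3/L^2$. The fast escape of NCN does not remove this term, since it is established only while the gradient is of order $\xi^2/L$. In terms of the scale-invariant quantities
\begin{equation}\label{eq:Rk}
R=\frac{\Delta L^{1/2}}{\delta^{3/2}},\qquad \kappa=\frac{L\delta}{\xi^2},
\end{equation}
the first two terms of \eqref{eq:old} are $R+R\kappa^{3/2}$. Ill-conditioned saddles correspond to large $\kappa$.

We work under a weaker hypothesis, a {\L}ojasiewicz inequality around each critical point (Assumption \ref{as:cells}), and determine the complexity up to a constant. The first result is an upper bound.
\begin{itemize}
\item[(i)] A deterministic variant of NCN, which needs to know only $L$, reaches a local minimizer to accuracy $\eps$ in
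\begin{equation}\label{eq:new}
O\left(R+(R+R^{1/4})\,\kappa^{3/8}+\log\log\frac{\xi^2}{L\eps}\right)
\end{equation}
iterations; see Theorem \ref{thm:upper}. The dependence on the curvature drops from $\xi^{-3}$ to $\xi^{-3/4}$.
\end{itemize}
Up to a constant, \eqref{eq:new} is never larger than \eqref{eq:old}. The two agree for $\kappa\le1$. For $R,\kappa\ge1$, the part independent of $\eps$ improves by the factor $\kappa^{9/8}$. The second result shows that nothing more can be gained.
\begin{itemize}
\item[(ii)] Under the same assumptions, and once $\Delta L^2/\xi^3$ exceeds an absolute constant, every randomized algorithm needs a number of queries of the order of \eqref{eq:new}. On the smaller class of functions described before \eqref{eq:old}, $\Omega(R(1+\kappa^{1/7}))$ queries are still needed when $R$ is large; see Theorem \ref{thm:lower}.
\end{itemize}
Thus no method can pass saddles at a cost that is independent of their conditioning, or even polylogarithmic in it.

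\subsection{Related work}
One line of work bounds the time to reach a point with gradient norm at most $\delta$ and Hessian eigenvalues at least $-\xi$. Cubic regularization takes $O(\delta^{-3/2}+\xi^{-3})$ iterations \cite{np}, and for general functions the exponent $3$ is sharp \cite{cgt,acd}. Simpson and Becker \cite{sb} obtain this order, with $\xi$ proportional to $\sqrt\delta$, for a regularized saddle-free Newton method. Like them, we replace noise by a step along an eigenvector. For strict saddle functions, Goyens and Royer \cite{gr} combine per-step decrease bounds for trust regions with local quadratic convergence. Dragomir, Jiang, Sun and Boumal \cite{djsb} treat Morse functions with a randomized trust-region method that uses Hessian-vector products. None of these bounds has a better dependence on the saddle curvature than $\xi^{-3}$.

A second line of work uses gradient domination. Nesterov and Polyak \cite{np} prove convergence of order $4/3$ under the Polyak--{\L}ojasiewicz inequality. Curtis and Robinson \cite{cr} extend their recursion to regions above a reference value, and asymptotic rates under the Kurdyka--{\L}ojasiewicz property appear in \cite{zwl}. A fourth-root count for the approach to one minimizer can be read off from that recursion, and our final phase follows the same argument. We use the inequality on both sides of each critical value, and we show that the number of saddles visited is $O(1+R)$ whatever $\xi$ is. The gain over \eqref{eq:old} comes from this counting rather than from the particular step.

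Our lower bounds use the chains and random rotations of Carmon, Duchi, Hinder and Sidford \cite{cdhs}, who build on Woodworth and Srebro \cite{ws}. Yue, Fang and Lin \cite{yfl} used such chains for first-order methods under the Polyak--{\L}ojasiewicz inequality. Du et al.\ \cite{du} used a sequence of saddles to slow down gradient descent. The need for the $\log\log$ term was proved for deterministic algorithms by Arjevani, Shamir and Shiff \cite{ass}. The new ingredients here are two constructions of saddles that are hard for every algorithm, and a way to place them in series.

\section{Nonconvex Newton Method with Adaptive Truncation}\label{sec:method}
We seek a local minimizer of $f:\RR^n\to\RR$, starting from $x_0$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}[PT-inverse \cite{pmr}]
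For a symmetric matrix $H$ and $m>0$, let $|H|_m$ be obtained by replacing each eigenvalue $\lambda$ of $H$ by $\max\{|\lambda|,m\}$. Its inverse is the positive definite truncated inverse of $H$.
\end{definition}

NCN fixes $m$ in advance, below $\xi/2$. We choose it anew at each point $x$. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\nu=\max\{0,-\lambda_{\min}(H)\}$. Let $v$ be a unit eigenvector for $\lambda_{\min}(H)$ with $v^\top g\le0$. If $g\ne0$, define $m>0$ and $p$ by
\begin{equation}\label{eq:m}
p=-|H|_m^{-1}g,\qquad m=2L\|p\|.
\end{equation}
The norm of $|H|_m^{-1}g$ is positive, continuous and nonincreasing in $m$, so the solution exists and is unique. Once $H$ is diagonalized, \eqref{eq:m} is a scalar equation. If $g=0$, set $m=0$ and $p=0$. The next point and the \emph{radius} of the step are
\begin{equation}\label{eq:step}
x^+=x+p+\frac{\nu}{2L}v,\qquad r(x)=\frac{m+\nu}{2L}.
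\end{equation}
Each iteration of Algorithm \ref{alg} uses one gradient, one Hessian and one eigendecomposition.

\begin{algorithm}[h]
\caption{Nonconvex Newton method with adaptive truncation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $L$, accuracy $\eps$
\FOR{$k=0,1,2,\dots$}
\STATE Compute $x_{k+1}=x_k^+$ and $r_k=r(x_k)$ from \eqref{eq:m} and \eqref{eq:step}.
\STATE If $3Lr_k^2\le\eps$, return $x_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence to local minima}
We make two assumptions.

\begin{assumption}\label{as:lip}
The function $f$ has an $L$-Lipschitz Hessian, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:cells}
The set $\{x:\|\nabla f(x)\|<\delta\}$ is a union of pairwise disjoint open sets, called \emph{cells}. Each cell $U$ contains a critical point $x_U$ such that
\begin{equation}\label{eq:loj}
2\xi\,|f(x)-f(x_U)|\le\|\nabla f(x)\|^2\qquad\text{for all }x\in U.
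\end{equation}
\end{assumption}

Unlike \cite{pmr}, we do not require a Lipschitz gradient, bounded minimizers or nonsingular Hessians. Every critical point in $U$ has the value $f(x_U)$. Expanding \eqref{eq:loj} along an eigenvector at such a point shows that each \emph{nonzero} Hessian eigenvalue has absolute value at least $\xi$.

The usual quantitative form of nondegeneracy is that of Mei, Bai and Montanari \cite{mbm}. Call $f$ \emph{$(\delta,\xi)$-strongly Morse} if all eigenvalues of $\nabla^2f(x)$ have absolute value at least $\xi$ whenever $\|\nabla f(x)\|<\delta$. This implies Assumption \ref{as:cells} with the same constants, however large $\kappa$ is.

\begin{proposition}\label{prop:morse}
A $(\delta,\xi)$-strongly Morse function with Lipschitz Hessian satisfies Assumption \ref{as:cells}. The cells can be taken to be the connected components of $\{\|\nabla f\|<\delta\}$.
\end{proposition}
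\begin{proof} See Appendix \ref{app:morse}. \end{proof}

\begin{remark}
The analysis in \cite{pmr} takes every point with a small gradient to be close to a critical point. This does not follow from nondegeneracy at the critical points alone, so a hypothesis such as Assumption \ref{as:cells} is needed there too. For example, let $f'(x)+2\eps$ equal $0$ for $x\le0$, $x^2(x-1)$ on $[0,1]$, and $x-1$ for $x\ge1$. The only critical point has $f''=1$, and the Lipschitz constants do not depend on $\eps$. From $x_0=-1$, NCN with fixed $m$ needs at least $m/(2\eps)$ iterations.
\end{remark}

Call $x$ an \emph{$\eps$-solution} if $\|\nabla f(x)\|\le\eps$ and $x$ is within distance $\sqrt{\eps/L}$ of a local minimizer. Throughout we assume
\begin{equation}\label{eq:eps}
0<\eps\le10^{-5}\min\{\delta,\xi^2/L\}.
\end{equation}
If the local minimizers are nondegenerate, an $\eps$-solution has $\nabla^2f(x)\succeq(\xi-\sqrt{L\eps})I\succ0$. It therefore meets the requirements of \cite{pmr}.

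\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:lip} and \ref{as:cells}, Algorithm \ref{alg} returns an $\eps$-solution after
\begin{equation}\label{eq:upperS}
K\le C\left[R+S^{3/4}\left(\frac{\Delta L^2}{\xi^3}\right)^{1/4}+\log\log\frac{\xi^2}{L\eps}\right]
\end{equation}
iterations, where $S$ is the smaller of $1+63R$ and the number of cells. In particular,
\begin{equation}\label{eq:upper}
K\le C\left[R+(R+R^{1/4})\kappa^{3/8}+\log\log\frac{\xi^2}{L\eps}\right].
\end{equation}
\end{theorem}

For the lower bound, a query at a point returns the value and all existing derivatives of $f$ there. Fix $L,\Delta,\delta,\xi,\eps$, all known to the algorithm. Let $Q$ be the least number such that, in every dimension, some randomized algorithm with at most $Q$ queries outputs an $\eps$-solution with probability at least $1/2$ for every $f$ satisfying Assumptions \ref{as:lip} and \ref{as:cells}. Define $Q_{\rm Morse}$ in the same way for $(\delta,\xi)$-strongly Morse functions satisfying Assumption \ref{as:lip}.

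\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ such that, if $\Delta\ge C_0\xi^3/L^2$, then
\begin{equation}\label{eq:lower}
Q\ge c\left[R+(R+R^{1/4})\kappa^{3/8}+\log\log\frac{\xi^2}{L\eps}\right].
\end{equation}
If also $R\ge C_0$, then
\begin{equation}\label{eq:lowerM}
Q_{\rm Morse}\ge c\left[R+R\kappa^{1/7}+\log\log\frac{\xi^2}{L\eps}\right].
\end{equation}
\end{theorem}

The hard functions have Lipschitz gradients, bounded sets of minimizers and only nondegenerate critical points, so they also satisfy the assumptions of \cite{pmr}. For strongly Morse functions the bounds match when $\kappa=O(1)$. For large $\kappa$ they leave the exponent between $1/7$ and $3/8$.

\subsection{An Illustrative Example}
Consider the saddle $f(x)=x_1^2/2-\xi x_2^2/2$ from \cite{pmr}, and run \eqref{eq:step} from the origin with some $L>0$. The first coordinate stays zero. Write the absolute value of the second as $\xi q_k/(2L)$. Then $q_0=0$ and
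\[
q_{k+1}=q_k+\sqrt{q_k}+1.
\]
So $q_k$ is of order $k^2$, and $k$ steps gain about $k^4\xi^3/L^2$. The argument behind \eqref{eq:old} credits them with only $k\xi^3/L^2$. In general, passing from one cell to another gains at least a constant times $\delta^{3/2}/L^{1/2}$. The quartic law reaches this amount at $k\approx\kappa^{3/8}$, which is the cost per saddle in \eqref{eq:upper}.

Large values of $\kappa$ arise whenever a weak term controls both $\delta$ and $\xi$. Take $f(x)=\sum_i\beta_i\cos x_i$ with $\beta_i\in[\lambda,1]$. Here $L=1$, and $f$ is $(\lambda/2,\lambda/2)$-strongly Morse, so $\kappa=2/\lambda$. For $\Delta\ge1$, the leading term is $\Delta\lambda^{-3}$ in \eqref{eq:old} and $\Delta\lambda^{-15/8}$ in \eqref{eq:upper}.

\section{Convergence Analysis}\label{sec:analysis}
We first show that one step of very small radius starts superlinear convergence to a local minimizer. We then count the other steps. Assumptions \ref{as:lip} and \ref{as:cells} hold throughout, and we consider the infinite sequence $x_k$ obtained by ignoring the stopping test. The following estimates are analogous to those for the cubic step in \cite{np}.

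\begin{lemma}\label{lem:step}
Let $r=r(x)$ and $d=x^+-x$. Then $\|d\|\le r$, and for $\theta\in[0,1]$,
\begin{gather}
f(x^+)\le f(x)-Lr^3/12,\label{eq:dec}\\
\|\nabla f(x+\theta d)\|\le(1-\theta)\|\nabla f(x)\|+3\theta Lr^2,\label{eq:seg}\\
r\le\sqrt{\|\nabla f(x)\|/(2L)}+\nu/(2L),\qquad r(x^+)\le3r.\label{eq:rad}
\end{gather}
\end{lemma}
\begin{proof} See Appendix \ref{app:step}. \end{proof}

Set
\[
\ell=\sqrt{\frac{\delta}{3L}},\qquad r_*=\min\left\{\ell,\frac{\xi}{54L}\right\}.
\]
Call a step \emph{short} if its radius is less than $\ell$, and \emph{long} otherwise. By \eqref{eq:seg} and \eqref{eq:loj}, a short step ends in a cell $U$, and
\begin{equation}\label{eq:level}
|f(x^+)-f(x_U)|\le\frac{9L^2r(x)^4}{2\xi}.
\end{equation}
If a short step starts in a cell, then \eqref{eq:seg} keeps the whole segment in $\{\|\nabla f\|<\delta\}$. A segment is connected, so the step ends in the same cell.

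The next lemma shows that the method cannot stall below a critical value.

\begin{lemma}\label{lem:gap}
If $x$ lies in a cell $U$ and $f(x)<f(x_U)$, then $r(x)\ge r_*$.
\end{lemma}
\begin{proof}
By \eqref{eq:loj} the gradient at $x$ is nonzero, so $r=r(x)>0$. If $r<\ell$, then $x^+\in U$, and \eqref{eq:dec} and \eqref{eq:level} give
\[
Lr^3/12\le f(x_U)-f(x^+)\le9L^2r^4/(2\xi).
\]
Hence $r\ge\xi/(54L)$.
\end{proof}

\begin{proposition}\label{prop:local}
If $r_k\le r_*/10$, then $r_{k+j}\le r_*10^{-(4/3)^j}$ for all $j\ge0$. The iterates converge to a local minimizer $x^\dagger$, and $\|x_{k+1}-x^\dagger\|\le r_k$.
\end{proposition}
\begin{proof}
By \eqref{eq:rad}, both $r_{k+1}$ and $r_{k+2}$ are less than $r_*$. Thus $x_{k+1}$ and $x_{k+2}$ lie in one cell $U$, and Lemma \ref{lem:gap} gives $f(x_{k+2})\ge f(x_U)$. Therefore
\[
Lr_{k+1}^3/12\le f(x_{k+1})-f(x_U)\le9L^2r_k^4/(2\xi).
\]
It follows that $r_{k+1}/r_*\le(r_k/r_*)^{4/3}$, and in particular $r_{k+1}\le r_k/2$. Induction gives the rate, the existence of a limit $x^\dagger$, and the distance bound.

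By \eqref{eq:seg} and the inequality $\nu\le2Lr$, we have $\nabla f(x^\dagger)=0$ and $\nabla^2f(x^\dagger)\succeq0$. Let $U'$ be the cell of $x^\dagger$, so that $f(x^\dagger)=f(x_{U'})$. Every $y$ close to $x^\dagger$ lies in $U'$ and has $r(y)<r_*$, by the first inequality in \eqref{eq:rad}. Lemma \ref{lem:gap} gives $f(y)\ge f(x^\dagger)$.
\end{proof}

It remains to count the steps of radius greater than $r_*/10$. Summing \eqref{eq:dec} gives the usual bound
\begin{equation}\label{eq:count}
\#\{k:r_k\ge t\}\le\frac{12\Delta}{Lt^3}\qquad(t>0).
\end{equation}
This worsens as $t$ decreases. The next bound improves as $t$ decreases.

\begin{proposition}\label{prop:count}
There are at most $63R$ long steps. For every $t\ge\xi/(540L)$, at most $1404\,SLt/\xi$ short steps have radius in $[t/2,t)$.
\end{proposition}
\begin{proof}
The first claim is \eqref{eq:count} with $t=\ell$. The short steps therefore form at most $1+63R$ runs of consecutive indices. The endpoints of the steps in one run lie in one cell, so at most $S$ cells contain an endpoint of a short step.

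Fix such a cell, and consider the short steps with radius in $[t/2,t)$ that end in it. By \eqref{eq:level}, the values of $f$ at their endpoints lie in an interval of length $9L^2t^4/\xi$. By \eqref{eq:dec} and monotonicity, any two of these values differ by at least $Lt^3/96$. The number of these steps is thus at most $1+864Lt/\xi\le1404Lt/\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $K_1$ be the number of steps with $r_k>r_*/10$. If $r_*=\ell$, then \eqref{eq:count} gives $K_1\le CR$. Otherwise $r_*/10=\xi/(540L)$. Fix $\tau>0$, and count the steps of radius at least $\tau$ by \eqref{eq:count}. Count the remaining short steps by Proposition \ref{prop:count}, using those $t\in\{\tau,\tau/2,\tau/4,\dots\}$ that exceed $\xi/(540L)$. This gives
\[
K_1\le63R+\frac{12\Delta}{L\tau^3}+\frac{2808\,SL\tau}{\xi}.
\]
With $\tau^4=\Delta\xi/(SL^2)$, the last two terms add up to $2820\,S^{3/4}(\Delta L^2/\xi^3)^{1/4}$.

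Since $3Lr_*^2\le\xi^2/L$, Proposition \ref{prop:local} shows that the stopping test is met within $C\log\log(\xi^2/(L\eps))$ further steps. Whenever it is met, \eqref{eq:eps} implies $r_k\le r_*/10$. The output is then within $r_k\le\sqrt{\eps/L}$ of a local minimizer, and its gradient norm is at most $3Lr_k^2\le\eps$. This proves \eqref{eq:upperS}. To obtain \eqref{eq:upper}, use $\Delta L^2/\xi^3=R\kappa^{3/2}$ and $S\le1+63R$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We first describe functions whose coordinates must be discovered in order. We then place hard saddles in series and prove Theorem \ref{thm:lower}. The starting point is $0$, and smooth means $C^\infty$.

\begin{definition}
A \emph{chain of length $T$} is a function $F(z)=\frac12\sum_{j=1}^q\lambda_jz_j^2+B(z)$ with the following properties. The weights $\lambda_j$ are positive, and $B$ is smooth with bounded derivatives of orders $1,2,3$. The coordinates are partitioned into groups $I_1,\dots,I_T$, and for some $\eta\in(0,1]$ and every $k$,
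\[
B(z)=B(z^{[k]})\quad\text{whenever }|z_j|<\eta\text{ for all }j\in I_k\cup\dots\cup I_T.
\]
Here $z^{[k]}$ is $z$ with the groups after $I_k$ set to zero. A point is \emph{unfinished} if $|z_j|<\eta$ for all $j\in I_T$.
\end{definition}

Given unit vectors $u_1,\dots,u_q\in\RR^{n_0}$ and $x=(x^1,\dots,x^q)\in(\RR^{n_0})^q$, put $z_j(x)=u_j^\top x^j$ and
\begin{equation}\label{eq:lift}
F_u(x)=\tfrac12\sum_j\lambda_j\|x^j\|^2+B(z(x))=F(z(x))+\tfrac12\sum_j\lambda_j\|x^j-z_j(x)u_j\|^2.
\end{equation}
The next lemma is a version of the rotation argument of \cite{ws,cdhs} that leaves the region of small gradients unchanged.

\begin{lemma}\label{lem:hide}
Let $F$ be a chain of length $T$ and let $\delta>0$. For every large enough $\varrho$, there are $n_0$ and smooth functions $f_u$ with Lipschitz gradients that have the following properties.
\begin{itemize}
\item[(a)] $f_u=F_u$ for $\|x\|\le\varrho$, and both functions have gradient norm at least $\delta$ for $\|x\|\ge\varrho$. Moreover, $\|\nabla^3f_u\|_\infty\le\|\nabla^3F\|_\infty+1$ and $f_u(0)-\inf f_u\le F(0)-\inf F$.
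\item[(b)] Let the $u_j$ be independent and uniform, and run any algorithm with $T-1$ queries on $f_u$. With probability at least $3/4$, every point $x$ that is queried or output has $\|x\|>2\varrho$ or $z(x)$ unfinished.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:hide}. \end{proof}

\begin{corollary}\label{cor:hide}
Let a chain $F$ of length $T$ satisfy Assumption \ref{as:cells}, with $\min_j\lambda_j\ge\xi$, $\|\nabla^3F\|_\infty\le L-1$ and $F(0)-\inf F\le\Delta$. If no unfinished point is an $\eps$-solution for $F$, then $Q\ge T$. If $F$ is also $(\delta,\xi)$-strongly Morse, then $Q_{\rm Morse}\ge T$.
\end{corollary}
\begin{proof}
By \eqref{eq:lift}, $F_u$ is the orthogonal direct sum of $F$ and a quadratic with eigenvalues at least $\xi$. It inherits Assumption \ref{as:cells}, and the strong Morse property when $F$ has it. By (a), so does $f_u$. An $\eps$-solution $x$ for $f_u$ has $\|x\|<\varrho$, and $z(x)$ is then an $\eps$-solution for $F$. By (b), an algorithm with $T-1$ queries succeeds with probability at most $1/4$ on average over $u$, and hence for some $u$.
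\end{proof}

All our chains are built from two fixed smooth nondecreasing functions. The gate $a$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $b$ is nonnegative and is concave on $[-1,\infty)$. Its derivative has compact support and equals $4$ on $[-1,5]$. For $y\in\RR^{2N}$, let
\begin{equation}\label{eq:P}
W(y)=b(y_1)+\sum_{j=2}^{2N}a(y_{j-1}-1)b(y_j),\qquad P(y)=\tfrac12\|y\|^2-W(y).
\end{equation}
Each coordinate occurs in at most two terms of $W$, so
\begin{equation}\label{eq:W}
0\le W\le CN,\qquad\|\nabla W\|\le C\sqrt N,\qquad\|\nabla^2W\|,\|\nabla^3W\|\le C.
\end{equation}
The function $P$ is a chain with $\eta=1$ and groups $\{1\},\dots,\{N\},\{N+1,\dots,2N\}$.

\begin{lemma}\label{lem:P}
If $j$ is the first index with $y_j<3$, then $\partial_jP(y)\le-1$. On $\{y:\min_jy_j\ge3\}$, $P$ is $1$-strongly convex. Its only critical point is the minimizer $y^*=(4,\dots,4)$, and $P-P(y^*)\le CN\|\nabla P\|^2$ everywhere.
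\end{lemma}
\begin{proof}
At the first index with $y_j<3$ the preceding gate equals $1$, so $\partial_jP\le y_j-b'(y_j)\le-1$. If there is no such index, then $P=\sum_j(y_j^2/2-b(y_j))$. This is $1$-strongly convex on the stated set, with minimizer $y^*$, which gives the inequality there. Since $P$ is coercive, $y^*$ is its global minimizer. Elsewhere $\|\nabla P\|\ge1$ and $\|y\|\le\|\nabla P\|+C\sqrt N$, so $P-P(y^*)\le\|y\|^2/2+CN\le CN\|\nabla P\|^2$.
\end{proof}

A hard saddle will be a pair of functions: an idle function $E_0$, and an active function $E_1$ that replaces it once the previous saddle has been passed. Denote their last coordinate by $s$. For a number $s_0\ge2$, put
\[
A(x)=a(|s|-s_0),\qquad D=E_0-E_1,
\]
and call $\{s_0\le|s|\le s_0+1\}$ the \emph{ramp}.

\begin{proposition}\label{prop:stage}
Let $\gamma\in\{4/3,7/2\}$. There are absolute constants $\delta_0,c_0\in(0,1]$ such that, for every $N\ge1$, there are $E_0,E_1,s_0$ with the following properties.
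\begin{itemize}
\item[(S1)] $E_0$ and $E_1$ are chains of length at least $N$, with the same groups and the same weights $\lambda_j\ge c_0N^{-\gamma}$. The last group contains $s$. The nonquadratic part of $E_0$ vanishes near $0$.
\item[(S2)] $E_0(0)-\inf E_0$, $\|\nabla^3E_0\|_\infty$ and $\|\nabla^kD\|_\infty$ for $0\le k\le3$ are at most $C$.
\item[(S3)] On the ramp, both functions have gradient norm at least $1+\|a'\|_\infty\|D\|_\infty$.
\item[(S4)] Both satisfy Assumption \ref{as:cells} with parameters $(\delta_0,c_0N^{-\gamma})$, their critical points are nondegenerate, and $A$ is constant on each cell. For $\gamma=7/2$, both are strongly Morse with these parameters.
\item[(S5)] Every local minimizer of $E_1$ has $|s|>s_0+1$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix \ref{app:one} for $\gamma=4/3$ and Appendix \ref{app:two} for $\gamma=7/2$. \end{proof}

\begin{proposition}\label{prop:series}
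For blocks of variables $x_1,\dots,x_J$, define
\[
F(x_1,\dots,x_J)=E_1(x_1)+\sum_{i=2}^J\big[E_0(x_i)-A(x_{i-1})D(x_i)\big].
\]
Then $F$ is a chain of length at least $JN$, with $\|\nabla^3F\|_\infty\le C$ and $F(0)-\inf F\le CJ$. It satisfies Assumption \ref{as:cells} with parameters $(\delta_0,c_0N^{-\gamma})$, and its critical points are nondegenerate. For $\gamma=7/2$ it is strongly Morse with these parameters. Unfinished points are at distance at least $2$ from its local minimizers.
\end{proposition}
\begin{proof}
Each block occurs in at most two terms, so (S2) gives both bounds. Order the groups block by block. Suppose that all coordinates from some group of block $i$ onward are small. Then $A(x_l)=0$ for $l\ge i$, so the later blocks contribute only their quadratic parts. Term $i$ is a convex combination of $E_0(x_i)$ and $E_1(x_i)$, with coefficients that depend only on the previous block. The chain property follows from (S1).

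Let $\|\nabla F(x)\|<\delta_0$, and suppose that $x_i$ is the first block in the ramp. The preceding gate is $0$ or $1$, so for some $E\in\{E_0,E_1\}$,
\[
\nabla_{x_i}F=\nabla E(x_i)-D(x_{i+1})\nabla A(x_i).
\]
The last term is absent if $i=J$. By (S3) this vector has norm at least $1$, a contradiction. So no block is in the ramp, and near $x$ the function $F$ is a direct sum of copies of $E_0$ and $E_1$.

Consider the products $U_1\times\dots\times U_J$ in which $U_1$ is a cell of $E_1$ and each $U_{i+1}$ is a cell of $E_\alpha$, where $\alpha\in\{0,1\}$ is the value of $A$ on $U_i$. They are open and pairwise disjoint, and they cover $\{\|\nabla F\|<\delta_0\}$. On each of them $F$ is a direct sum with critical point $(x_{U_1},\dots,x_{U_J})$, and the inequalities \eqref{eq:loj} add up. Their intersections with $\{\|\nabla F\|<\delta_0\}$ are the required cells. The Hessian is block diagonal there, which gives nondegeneracy and the strong Morse claim.

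At a local minimizer, (S5) and induction on $i$ show that every block is active and has $|s|>s_0+1\ge3$. At an unfinished point the last block has $|s|<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Rescaling $f$ to $\alpha f(x/\beta)$, with the parameters rescaled accordingly, preserves $R$, $\kappa$, $L\eps/\xi^2$ and the query complexity. We may therefore prescribe $L$ and one of $\delta,\xi$. Also, lowering $\delta$ or $\xi$ only enlarges the function classes. We always take $L=C_1$, where $C_1$ is an absolute constant large enough for the four constructions below. We then take $C_0$ large in terms of $C_1$. In each case \eqref{eq:eps} gives $\sqrt{\eps/L}<1$.

\emph{Saddles in series.} Let $\kappa\ge1$ and $R\ge C_0$. Normalize $\delta=\min\{\delta_0,c_0^2/C_1\}$. Take $N=\lfloor\kappa^{1/(2\gamma)}\rfloor$ and $J=\lfloor\Delta/C_1\rfloor\ge cR$. Then $\xi\le c_0\kappa^{-1/2}\le c_0N^{-\gamma}$. Proposition \ref{prop:series} and Corollary \ref{cor:hide} give
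\begin{equation}\label{eq:A}
Q\ge cR\kappa^{3/8},\qquad Q_{\rm Morse}\ge cR\kappa^{1/7}.
\end{equation}

\emph{One cell.} Let $N=\lfloor C_1^{-3/2}(\Delta L^2/\xi^3)^{1/4}\rfloor\ge1$ and normalize $\xi=1/(C_1N)$. Then $\Delta\ge C_1N$. By Lemma \ref{lem:P}, $P$ satisfies Assumption \ref{as:cells} for every $\delta$, with one cell. Unfinished points are at distance more than $3$ from $y^*$. Corollary \ref{cor:hide} gives
\begin{equation}\label{eq:B}
Q\ge N\ge cR^{1/4}\kappa^{3/8}.
\end{equation}

\emph{Large curvature.} Let $\kappa\le1$ and normalize $\delta=1$, so that $\xi\ge1$. Put $N=\lfloor\Delta/C_1\rfloor$. The hypothesis on $\Delta$ gives $N\ge\xi^3$. Apply Lemma \ref{lem:hide} to $P$ with $\varrho>4\sqrt{2N}+2\xi$, and let $x^*=(4u_j)_j$. Fix a smooth nondecreasing $\omega$ on $[0,\infty)$ with $\omega(t)=t^2/2-1$ on $[0,1]$ and $\omega=0$ on $[2,\infty)$. Define
\[
\tilde f_u(x)=f_u(x)+\xi^3\omega(\|x-x^*\|/\xi).
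\]
The added term has third derivative at most $C$ and absolute value at most $N$, so Assumption \ref{as:lip} holds. Its gradient is a nonnegative multiple of $x-x^*$.

Suppose $\|\nabla\tilde f_u(x)\|<1$. Then $\|x\|<\varrho$. If there were a first $j$ with $z_j(x)<3$, the derivative along $u_j$ would be at most $-1$ by Lemma \ref{lem:P}. So all $z_j(x)\ge3$, and strong convexity gives $\|x-x^*\|<1\le\xi$. Hence $\nabla^2\tilde f_u(x)\succeq\xi I$. Thus $\tilde f_u$ is $(1,\xi)$-strongly Morse, and $x^*$ is its only critical point.

Points with $z(x)$ unfinished are at distance more than $3\sqrt N>2\xi$ from $x^*$. On the event in Lemma \ref{lem:hide}(b), the algorithm therefore receives the same answers from $\tilde f_u$ as from $f_u$, and it fails. Consequently
\begin{equation}\label{eq:C}
Q\ge Q_{\rm Morse}\ge N\ge cR.
\end{equation}

\emph{High accuracy.} Normalize $\xi=1/2$. Let $h_1$ be a small absolute constant and $h_{j+1}=h_j^4$. Define
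\[
F(z)=\tfrac12\|z\|^2-h_1b(z_1)-\sum_{j=2}^Th_j\,a(z_{j-1}/h_{j-1}-1)\,b(z_j).
\]
This is a chain with singleton groups and $\eta=h_T$. The derivatives of orders $0$ to $3$ of the $j$th summand are at most $Ch_{j-1}$. For small $h_1$, the function is therefore $1/2$-strongly convex, with third derivative and initial gap at most $1$. At an unfinished point, the first $j$ with $z_j<3h_j$ has $\partial_jF\le z_j-h_jb'(z_j)\le-h_T$. Take the largest $T$ with $h_T>\eps$, which exists if $C_1\ge1/h_1$. Since $h_1^{4^T}\le\eps$, Corollary \ref{cor:hide} gives
\begin{equation}\label{eq:D}
Q\ge Q_{\rm Morse}\ge T\ge c\log\log(\xi^2/(L\eps)).
\end{equation}

We now combine these bounds. If $\kappa\le1$, then $R\ge R\kappa^{3/2}\ge C_0$, and \eqref{eq:C} and \eqref{eq:D} give both claims. If $\kappa\ge1$ and $R\ge C_0$, use \eqref{eq:A} and \eqref{eq:D}. If $\kappa\ge1$ and $R<C_0$, then \eqref{eq:B} and \eqref{eq:D} give \eqref{eq:lower}.
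\end{proof}

\section{Conclusion}
With an adaptive truncation level and an eigenvector step, the nonconvex Newton method attains the optimal query complexity under Assumptions \ref{as:lip} and \ref{as:cells}. For $R,\kappa\ge1$, the bound has two sources:
\begin{itemize}
\item[(i)] The method works in $O(R)$ cells, however small the curvature is.
\item[(ii)] Before the final phase, it spends $O(\kappa^{3/8})$ iterations for each $\delta^{3/2}/L^{1/2}$ of the initial gap. The earlier bound was $O(\kappa^{3/2})$.
\end{itemize}
The method needs the constant $L$ and an eigendecomposition at every iteration, and the lower bounds use high dimension. For strongly Morse functions, we have not determined where in $[1/7,3/8]$ the optimal exponent of $\kappa$ lies.

\appendix
\section{Proof of Proposition \ref{prop:morse}}\label{app:morse}
We use the path-lifting argument from Hadamard's global inverse theorem. Let $O=\{\|\nabla f\|<\delta\}$, $x\in O$ and $g=\nabla f(x)$. Solve
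\[
\dot y(t)=-\nabla^2f(y(t))^{-1}g,\qquad y(0)=x.
\]
The right side is locally Lipschitz on $O$. Along the solution, $\nabla f(y(t))=(1-t)g$ and $\|\dot y\|\le\|g\|/\xi$. For $t\le1$ the solution thus stays in a compact subset of $O$, so it exists on $[0,1]$. Its endpoint $\pi(x)$ is a critical point in the same component of $O$, and
\[
|f(x)-f(\pi(x))|\le\int_0^1(1-t)\frac{\|g\|^2}{\xi}\,dt=\frac{\|g\|^2}{2\xi}.
\]
The map $\pi$ is continuous, by continuous dependence of solutions on their data. The critical points are nondegenerate, hence isolated. So $\pi$ is constant on each component. \qed

\section{Proof of Lemma \ref{lem:step}}\label{app:step}
Put $\sigma=2L$, so that $\|p\|=m/\sigma$ and $\|d\|\le r$. If $g=0$, all terms below that contain $p$ are zero. From $g=-|H|_mp$, $H\preceq|H|_m$ and $|H|_m\succeq mI$,
\[
g^\top p+\tfrac12p^\top Hp\le-\tfrac12m\|p\|^2=-\frac{m^3}{2\sigma^2}.
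\]
The vector $v$ is an eigenvector of $|H|_m$ and $v^\top g\le0$, so $v^\top p\ge0$. If $\nu>0$, this gives $v^\top(g+Hp)=v^\top g-\nu v^\top p\le0$. Hence
\[
g^\top d+\tfrac12d^\top Hd\le-\frac{m^3+\nu^3}{2\sigma^2}\le-\frac{(m+\nu)^3}{8\sigma^2}=-\frac{Lr^3}{4}.
\]
The Taylor remainder is at most $Lr^3/6$, which proves \eqref{eq:dec}.

Next, $g+Hd=(H-|H|_m)p-(\nu^2/\sigma)v$ and $\|H-|H|_m\|\le m+2\nu$. Thus $\|g+Hd\|\le(m+\nu)^2/\sigma=2Lr^2$. The gradient at $x+\theta d$ differs from $(1-\theta)g+\theta(g+Hd)$ by at most $L\theta^2r^2/2$. This proves \eqref{eq:seg}.

Finally, $\|p\|\le\|g\|/m$ gives $m^2\le\sigma\|g\|$, and the first part of \eqref{eq:rad} follows. At $x^+$ the gradient norm is at most $3Lr^2$, and the negative curvature is at most $\nu+Lr\le3Lr$. So $r(x^+)\le(\sqrt{3/2}+3/2)r\le3r$. \qed

\section{Proof of Lemma \ref{lem:hide}}\label{app:hide}
We may assume $B(0)=0$. Let $\zeta(t)=1-a(t-1)$ and
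\[
f_u(x)=\tfrac12\sum_j\lambda_j\|x^j\|^2+\zeta(\|x\|/\varrho)B(z(x)).
\]
In this proof, implied constants may depend on $F$ but not on $\varrho$, $n_0$ or $u$. The $k$th derivative of the cutoff is $O(\varrho^{-k})$, and $|B(z(x))|=O(\|x\|)$. By the product rule, the last term has first and second derivatives $O(1)$. Its third derivative is at most $\|\nabla^3F\|_\infty+O(1/\varrho)$. For large $\varrho$, the quadratic term dominates on $\|x\|\ge\varrho$. There $f_u\ge0$, and the gradients of $f_u$ and $F_u$ have norm at least $\delta$. This proves (a).

For (b), fix the random seed of the algorithm. Define $f_u^{[k]}$ like $f_u$, with $B(z^{[k]})$ in place of $B(z)$. Simulate the algorithm, answering its $k$th query with $f_u^{[k]}$. Let $\tilde x_1,\dots,\tilde x_{T-1}$ be the queries and $\tilde x_T$ the output. Then $\tilde x_k$ is independent of $u_j$ for $j\in I_k\cup\dots\cup I_T$. For such $j$, Chebyshev's inequality gives
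\[
\Pr\big(\|\tilde x_k\|\le2\varrho,\ |z_j(\tilde x_k)|\ge\eta\big)\le\frac{4\varrho^2}{n_0\eta^2}.
\]
If $n_0\ge16Tq\varrho^2/\eta^2$, then with probability at least $3/4$ none of these events occurs. In that case $f_u=f_u^{[k]}$ in a neighborhood of $\tilde x_k$, for every $k$. The simulation then coincides with the true run, and (b) follows. \qed

\section{Proof of Proposition \ref{prop:stage} for $\gamma=4/3$}\label{app:one}
Leaving this saddle switches on a rescaled copy of $P$. The coordinate $s$ is pushed toward the ramp only after half of that copy has been traversed.

\emph{Construction.} The variables are $(t,w,s)\in\RR\times\RR^{2N}\times\RR$, and $s_0=2$. Write
\[
\theta=N^{-2/3}t,\qquad y=N^{1/3}w,\qquad\bar y=\frac1N\sum_{j>N}y_j.
\]
Let $\phi$ be smooth, even and compactly supported, with $\phi(\theta)=\theta^2$ on $[-2,2]$. Let $\chi(s)=a(2s-1)-a(-2s-1)$. This function is odd and nondecreasing, vanishes on $[-1/2,1/2]$, and equals $1$ on $[1,\infty)$. Let $V$ be smooth and even, with
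\[
V(s)=s^2/2\text{ on }[0,1],\quad V'\le2\text{ on }[0,2],\quad V'\le-\Gamma\text{ on }[2,3],\quad V'(s)=s\text{ on }[4,\infty).
\]
We choose $V$ so that all zeros of $V'$ are simple. The absolute constants $\mu$ and then $\Gamma$ are fixed below. Define
\begin{align*}
G&=\phi(\theta)+\mu\chi(s)\tanh\theta+\sum_\pm a(\pm\theta-1)\left[\frac{W(y)}N+a(\bar y-1)b(\pm s)\right],\\
E_0&=\frac{\theta^2}2+\frac{\|y\|^2}{2N}+V(s),\qquad E_1=E_0-(1-A)G.
\end{align*}

\emph{Properties (S1)--(S3).} The weights are $N^{-4/3}$, $N^{-1/3}$ and $1$. The groups are $\{t\},\{w_1\},\dots,\{w_N\}$ and $\{w_{N+1},\dots,w_{2N},s\}$. When the last group is small, the nonquadratic part of $E_0$ vanishes, and that of $E_1$ is $-\phi(\theta)-\sum_\pm a(\pm\theta-1)W(y)/N$. This gives (S1).

By \eqref{eq:W}, the function $W(N^{1/3}w)/N$ and its first three derivatives in $w$ are at most $C$. Also $\|\nabla_w\bar y\|=N^{-1/6}\le1$. The product rule gives (S2), with bounds on $D=(1-A)G$ that do not depend on $\Gamma$. On the ramp, both functions have an $s$-derivative of absolute value at least $\Gamma-\|\nabla D\|_\infty$. A large $\Gamma$ gives (S3).

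\emph{The gradient of $E_1$ for $|s|<2$.} On $\Omega=\{|\theta|<1,\ |s|<1/2\}$ we have
\begin{equation}\label{eq:core}
E_1=-\frac{\theta^2}2+\frac{\|y\|^2}{2N}+\frac{s^2}2.
\end{equation}
We claim that
\begin{equation}\label{eq:floor}
\|\nabla E_1\|\ge cN^{-2/3}\qquad\text{on }\{|s|<2\}\setminus\Omega.
\end{equation}
Since $\partial_t=N^{-2/3}\partial_\theta$ and $\partial_{w_j}=N^{-2/3}N\partial_{y_j}$, it suffices to bound one of $|\partial_\theta E_1|$, $N|\partial_{y_j}E_1|$ and $|\partial_sE_1|$ below by $c$. By the symmetry $(\theta,s)\mapsto(-\theta,-s)$, assume $\theta\ge0$. Only the $+$ term of the sum in $G$ is then present. There are four cases.
\begin{enumerate}
\item Let $s\le-1$. Then $\partial_\theta E_1\ge\theta-C+\mu\tanh'\theta$, with $C$ independent of $\mu$ and $\Gamma$. Fix $\mu$ so that this is at least $1$ for all $\theta\ge0$.
\item Let $-1<s\le-1/2$. Then $\partial_sE_1\le s\le-1/2$.
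\item Let $s>-1/2$ and $\theta\ge2$. If some $y_j<3$, the first such $j$ has $N\partial_{y_j}E_1\le\partial_jP(y)\le-1$. Otherwise $a(\bar y-1)=1$, and $\partial_sE_1\le V'(s)-b'(s)\le-2$.
\item Let $s>-1/2$ and $\theta<2$. Then $\partial_\theta E_1\le-\theta-\mu\chi(s)\tanh'\theta$. Put $\theta_0=\min\{1,1/(4\mu\|\chi'\|_\infty)\}$. If $\theta\ge\theta_0$ or $s\ge1$, this derivative is at most $-c$. Otherwise $1/2\le s<1$, because the point is outside $\Omega$. Then $\partial_sE_1=s-\mu\chi'(s)\tanh\theta\ge1/4$.
\end{enumerate}
This proves \eqref{eq:floor}. The only critical point of $E_1$ with $|s|\le3$ is thus the nondegenerate saddle at $0$, which gives (S5).

\emph{Property (S4).} For $|s|<2$ we have $|\theta-\partial_\theta E_1|\le C$ and $\|y-N\nabla_yE_1\|\le C\sqrt N$. Therefore
\[
|E_1|\le C+\frac{\theta^2}2+\frac{\|y\|^2}{2N}\le C+CN^{4/3}\|\nabla E_1\|^2.
\]
Outside $\Omega$, \eqref{eq:floor} absorbs the constant, so $|E_1-E_1(0)|\le CN^{4/3}\|\nabla E_1\|^2$. On $\Omega$ the same inequality follows from \eqref{eq:core}. So $\{|s|<2,\ \|\nabla E_1\|<\delta_0\}$ can be taken as one cell.

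Choose $\delta_0$ so small that $|V''|\ge c$ wherever $|V'|<\delta_0$. Then $E_0$ is $(\delta_0,cN^{-4/3})$-strongly Morse. Its cells from Proposition \ref{prop:morse} are connected and avoid the ramp, so $A$ is constant on them. Those with $|s|>3$ serve as the remaining cells of $E_1$, since $E_1=E_0$ there. \qed

\section{Proof of Proposition \ref{prop:stage} for $\gamma=7/2$}\label{app:two}
Here the saddle lies in a long straight valley, whose direction is hidden by a convex chain.

\emph{Construction.} The variables are $x=(t,w_1,\dots,w_N,s)$. Put $w_0=t/\sqrt N$, $w_{N+1}=s/\sqrt N$ and $e=(1,N^{-1/2},\dots,N^{-1/2},1)$, so that $\|e\|^2=3$. Let
\[
\Psi(x)=\sum_{j=0}^N\psi(w_j-w_{j+1})+\frac{\|x\|^2}{2\Lambda^2}.
\]
The function $\psi$ is smooth, even and convex, and it vanishes on $[-1,1]$. Its first two derivatives are bounded, and $|\psi'''|\le1$. It is specified further below, together with $\Lambda\ge5$. The sum in $\Psi$ is constant along $e$.

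With $\zeta$ as in Appendix \ref{app:hide}, let
\[
\Xi(\alpha,\beta)=\zeta(|\alpha|/4)\,\zeta(|\beta|/4)\left[-3\alpha^2+4a(2|\beta|-1)(\alpha-\beta)^2\right].
\]
Choose smooth functions $V_0,V_1$ that vanish on $(-\infty,0]$ and satisfy the following conditions.
\begin{itemize}
\item $V_1$ is concave on $(-\infty,3]$, with $V_1'\le-1$ on $[1,3]$ and $V_1'\le-\Gamma$ on $[2,3]$. On $[3,\infty)$, $V_1''\ge1$ wherever $|V_1'|<1$. On $[5,\infty)$, $V_1'=2$.
\item $V_0'=V_1'$ on $[1,\infty)$. Wherever $|V_0'|<1$, either $V_0''\ge0$ or $V_0''\le-1$. To arrange this on $[0,1]$, let $V_0'$ rise monotonically to $2$ and then fall steeply.
\end{itemize}
Their restrictions to $(-\infty,1]$ are chosen independently of $\Gamma$. Set $\bar s=|s|-2\Lambda$ and $s_0=2\Lambda+2$, and define
\[
E_0=\Psi+V_0(\bar s),\qquad E_1=\Psi+V_1(\bar s)+\Xi(t/\Lambda,s/\Lambda).
\]

Take the coordinates in order as singleton groups. Since $\Xi(\alpha,\beta)=\Xi(\alpha,0)$ for $|\beta|\le1/2$, both functions are chains with weights $\Lambda^{-2}$, and $E_0$ is quadratic near $0$. The function $D=V_0-V_1-\Xi$ and its first three derivatives are bounded independently of $\Gamma,\psi,\Lambda,N$. We can thus fix an absolute constant $\Gamma\ge3+2\|a'\|_\infty\|D\|_\infty$. Property (S2) follows, and so does (S1) once $\Lambda$ is of order $N^{7/4}$.

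\emph{Confinement to the valley.} Let $i\in\{0,1\}$ and $\|\nabla E_i(x)\|\le\Gamma$. Then $\|\nabla\Psi(x)\|\le C_2$, for an absolute constant $C_2$ that does not depend on $\psi$ or $\Lambda$. Convexity gives $x^\top\nabla\Psi(x)\ge\|x\|^2/\Lambda^2$, so $\|x\|/\Lambda^2\le C_2$. The gradient of the sum in $\Psi$ therefore has norm at most $2C_2$.

Write $\tau_j=\psi'(w_j-w_{j+1})$. That gradient has the component $\tau_0/\sqrt N$ in $t$ and the components $\tau_j-\tau_{j-1}$ in $w_j$. By Cauchy--Schwarz, $|\tau_j|\le4C_2\sqrt N$ for all $j$. The condition $|\psi'''|\le1$ allows quadratic growth of $\psi'$ on any bounded interval. So we can choose $\psi$ with $\psi'(C_3N^{1/4})>4C_2\sqrt N$, for an absolute constant $C_3$. Then $|w_j-w_{j+1}|\le C_3N^{1/4}$ and $|w_j-w_{N+1}|\le2C_3N^{5/4}$ for all $j$. Hence
\begin{equation}\label{eq:conf}
\|x-se\|\le3C_3N^{7/4}.
\end{equation}
Take $\Lambda=C_4N^{7/4}$, with $C_4$ a large absolute constant. By \eqref{eq:conf},
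\begin{equation}\label{eq:along}
e^\top\nabla E_i(x)=\operatorname{sign}(s)\left[\frac{3|s|}{\Lambda^2}+V_i'(\bar s)\right]+O(1/\Lambda).
\end{equation}
On the ramp, either $\|\nabla E_i\|>\Gamma$, or \eqref{eq:along} applies and gives $\|\nabla E_i\|\ge(\Gamma-1)/\sqrt3$. This proves (S3).

\emph{The Hessian at points with small gradient.} Let $\|\nabla E_i(x)\|<1/4$. Then \eqref{eq:along} forces $\bar s<5$ and $|V_i'(\bar s)|<1$. In particular $|s|\le3\Lambda$, and either $\bar s<1$ or $\bar s>3$. We use that $\nabla^2\Psi\succeq\Lambda^{-2}I$ and $e^\top\nabla^2\Psi\,e=3\Lambda^{-2}$. We also use a consequence of the Courant--Fischer theorem. If a quadratic form is at most $-\rho\|d\|^2$ on a line and at least $\rho\|d\|^2$ on a hyperplane, then it has no eigenvalue in $(-\rho,\rho)$.

For $E_0$, if $V_0''\ge0$, the Hessian is at least $\Lambda^{-2}I$. If $V_0''\le-1$, apply this criterion with $\rho=\Lambda^{-2}$ to the line through $e$ and the hyperplane $d_s=0$.

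For $E_1$, \eqref{eq:conf} makes $|t-s|/\Lambda$ as small as we wish. The cutoffs $\zeta$ equal $1$ near the point. Every term of $\nabla^2\Xi$ that contains a derivative of $a$ has a factor $\alpha-\beta$. For large $C_4$, the form $\Lambda^2d^\top\nabla^2E_1d$ therefore differs by at most $\|d\|^2/2$ from
\[
\Lambda^2d^\top\nabla^2\Psi\,d-6d_t^2+8a(2|s|/\Lambda-1)(d_t-d_s)^2+\Lambda^2V_1''(\bar s)d_s^2.
\]
Suppose $\bar s<1$. At $d=e$ this expression is at most $-\|e\|^2$. If $\bar s\le0$, then $V_1''=0$, and the expression is at least $\|d\|^2$ on the hyperplane $d_t=0$. If $0<\bar s<1$, the gate equals $1$, and the expression is at least $\|d\|^2$ on $d_s=0$.

Suppose instead $\bar s>3$. Then the gate equals $1$ and $V_1''\ge1$. Since
\[
-6d_t^2+8(d_t-d_s)^2=2(d_t-4d_s)^2-24d_s^2
\]
and $\Lambda^2\ge25$, the expression is at least $\|d\|^2$ for all $d$.

Both functions are thus $(1/4,1/(2\Lambda^2))$-strongly Morse, and $\Lambda^{-2}=cN^{-7/2}$. Their cells from Proposition \ref{prop:morse} are connected and avoid the ramp, which gives (S4). Critical points of $E_1$ with $\bar s<1$ have negative curvature along $e$, which gives (S5). \qed

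\begin{thebibliography}{99}
\bibitem{acd} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan, Second-order information in non-convex stochastic optimization: power and limitations, COLT, 2020.
\bibitem{ass} Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, Math. Program. 178 (2019).
\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).
\bibitem{cgt} C. Cartis, N. I. M. Gould and Ph. L. Toint, Complexity bounds for second-order optimality in unconstrained optimization, J. Complexity 28 (2012).
\bibitem{cr} F. E. Curtis and D. P. Robinson, Regional complexity analysis of algorithms for nonconvex smooth optimization, Math. Program. 187 (2021).
\bibitem{dauphin} Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli and Y. Bengio, Identifying and attacking the saddle point problem in high-dimensional non-convex optimization, NeurIPS, 2014.
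\bibitem{djsb} R.-A. Dragomir, X. Jiang, B. Sun and N. Boumal, A practical randomized trust-region method to escape saddle points in high dimension, arXiv:2603.15494, 2026.
\bibitem{du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos and A. Singh, Gradient descent can take exponential time to escape saddle points, NeurIPS, 2017.
\bibitem{ge} R. Ge, F. Huang, C. Jin and Y. Yuan, Escaping from saddle points: online stochastic gradient for tensor decomposition, COLT, 2015.
\bibitem{gr} F. Goyens and C. W. Royer, Riemannian trust-region methods for strict saddle functions with complexity guarantees, arXiv:2402.07614, 2024.
\bibitem{mbm} S. Mei, Y. Bai and A. Montanari, The landscape of empirical risk for nonconvex losses, Ann. Statist. 46 (2018).
\bibitem{np} Y. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program. 108 (2006).
\bibitem{pmr} S. Paternain, A. Mokhtari and A. Ribeiro, A Newton-based method for nonconvex optimization with fast evasion of saddle points, SIAM J. Optim. 29 (2019); arXiv:1707.08028.
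\bibitem{sb} C. Simpson and S. Becker, Regularized saddle-free Newton: a globally convergent and efficient non-convex Newton method, arXiv:2612.15946, 2026.
\bibitem{ws} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.
\bibitem{yfl} P. Yue, C. Fang and Z. Lin, On the lower bound of minimizing Polyak--{\L}ojasiewicz functions, COLT, 2023.
\bibitem{zwl} Y. Zhou, Z. Wang and Y. Liang, Convergence of cubic regularization for nonconvex optimization under KL property, NeurIPS, 2018.
\end{thebibliography}
\end{document}
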